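# A Short Convergence Proof for the Actor-Critic Fiber Sampler, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gvozdanović and Petrović train an actor-critic algorithm to propose moves on the fibers that arise in exact goodness-of-fit testing. Their main theorem asserts that it converges to an approximately optimal policy. We show that the assertion is false as stated: on a fiber with two points, the parameters can stay bounded while the policies almost surely have no limit. Under the same hypotheses, we prove an explicit almost sure bound on the limiting optimality gap. We also recover the original conclusion under the two premises that the original argument uses without establishing them. The proof rests on two short lemmas and uses no differential equations. Its only probabilistic input is the convergence of $L^2$-bounded martingales.

## 1. Introduction

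Given a design matrix $M$ with $d$ columns and data $s_0\in\mathbb Z^d_{\ge0}$, an exact goodness-of-fit test compares $s_0$ with a sample from the fiber
$$\mathcal S=\{s\in\mathbb Z^d_{\ge0}: Ms=Ms_0\}.$$
Markov bases supply moves that connect the fiber [DS], but they are expensive to compute. Gvozdanović and Petrović [GP] learn the moves instead. Their Actor-Critic Sampler uses generalized advantage estimation [SML] and features shared by the actor and the critic.

Theorem 4.1 of [GP] states that, for compact parameter spaces, the sampler converges to the "approximate optimal policy", displayed there as the maximizer of the discounted reward. No tolerance is specified. We address the following.

**Problem.** *Determine in what sense this convergence holds, and prove it by elementary means.*

We do not prove the theorem in its original wording, which is false. Our results are arranged as follows.

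- §2 and §3 fix the decision process, the updates and the hypotheses.
- §4 states the corrected theorem, which covers the updates and step sizes of [GP]. Corollary 4.1 gives convergence of the parameters to the optimum under additional premises.
- §5 shows that exact optimality, optimality within the parameter space, and existence of a limiting policy all fail in general.
- Appendix A proves the theorem, and Appendix B verifies the main counterexample.

**Interpretation of results.** Our tolerance depends on how well the policy's score functions recognize good moves, on the critic's error, and on $1-\gamma$. We do not claim that it is small for any particular network. Our results do not concern the experiments in [GP].

**Related literature.** The tools are classical. The treatment of Markov noise by a Poisson equation is due to Métivier and Priouret [MP]. Pathwise arguments based on convergent noise series and level crossings appear in [De, Ch]. The average-reward gradient formula is from [MT, SMS], and the bias of order $1-\gamma$ caused by discounting is studied in [BB]. Bounding suboptimality by a regression on score functions follows [AKL]. We prove the versions we need. Our contributions are their short combination, the identity (8) for fibers, and the counterexamples.

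### 1.1 Historical context for actor-critic convergence

Konda and Tsitsiklis [KT] proved approximate stationarity for actor-critic methods whose critic uses features compatible with the actor. The closest general result to ours is that of Tadić and Doucet [TD]. They use chain recurrence and the Yomdin and Łojasiewicz theorems to place the limit points of biased gradient search near the stationary set. We control limit values of the objective, which takes much less work.

Nota and Thomas [NT] showed, for episodic problems, that the usual policy update need not be a gradient and can approach the worst policy as the parameter diverges. Our main counterexample exploits the same lack of a potential, with bounded stochastic iterates.

### 1.2 State of the art for the fiber sampler

The argument in [GP] is the only one we know for this algorithm. It checks six conditions of Borkar's two-timescale theorem [Bo], using Lyapunov stability, the implicit function theorem and a theorem on gradient flows. Recent work treats general two-timescale recursions with Markov noise [MCL, SBM], and generalized advantage estimation with separately parameterized networks [SLZ]. We use none of these results, and no lemma of [GP].

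## 2. The Markov decision process

The fiber $\mathcal S$ is finite and has at least two points. The action space is a finite set $\mathcal A\subset\mathbb Z^d\cap\ker M$ containing $0$. The reward is
$$r(s,a)=\sum_{i=1}^d\min\{(s+a)_i,0\}-d\,\mathbf 1_{\{a=0\}}.$$
The next state is $s+a$ if this vector is nonnegative. Otherwise the move is discarded and the state remains $s$, as in [GP, Appendix L].

Call a move *good* at $s$ if it is nonzero and feasible, and *bad* otherwise. Then
$$\text{good moves earn }0;\qquad\text{bad moves earn at most }-1\text{ and leave the state fixed.}\tag{1}$$
The objective is $\mathbb E\sum_{t\ge0}\gamma^t r(S_t,A_t)$, where $S_0=s_0$ and $0<\gamma<1$. Let $J^*$ be its maximum over all policies.

## 3. The actor-critic algorithm

### 3.1 The policy

The actor has parameter $\theta$, policy $\pi_\theta(a|s)$ and objective value $J(\theta)$. The critic has parameter $\omega$. For $x=(\theta,\omega)$, its value estimate is $V_x(s)=\langle\phi_\theta(s),\omega\rangle$, where $\phi_\theta$ is the shared feature map. We work under the standing hypotheses of [GP].

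**Assumption 3.1.** The parameter spaces $\Theta$ and $\Omega$ are compact. On a neighborhood of $\Theta$, each $\pi_\theta(a|s)$ is positive and $C^2$ in $\theta$, and each $\phi_\theta(s)$ is locally Lipschitz in $\theta$.

**Assumption 3.2.** The transition matrix $P_\theta$ of the state chain is irreducible.

Let $\mu_\theta$ be its stationary law. The zero move makes $P_\theta$ aperiodic, so all its powers are irreducible. Irreducibility also provides a good move at every state, so $J^*=0$ by (1).

### 3.2 The actor and the critic

Fix $K\ge1$ and $\lambda\in[0,1]$. For a rollout $\tau=(S_0,A_0,\dots,S_K)$, put
$$\psi_k=\nabla_\theta\log\pi_\theta(A_k|S_k),\qquad \delta_k=r(S_k,A_k)+\gamma V_x(S_{k+1})-V_x(S_k).$$
The actor's direction and the critic's loss are
$$G(x,\tau)=\frac1K\sum_{k=0}^{K-1}\psi_k\sum_{j=k}^{K-1}(\gamma\lambda)^{j-k}\delta_j,\qquad
\ell(x,\tau)=\frac12\sum_{k=0}^{K-1}\Big(\sum_{j=k}^{K-1}\gamma^{j-k}\delta_j\Big)^2 .$$
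The inner sum in $\ell$ telescopes to the bootstrap residual used in [GP].

**Definition 3.1 (Parameter updates).** The rollout $\tau_n$ follows $\pi_{\theta_n}$ from the state where $\tau_{n-1}$ ended. With $x_n=(\theta_n,\omega_n)$,
$$\theta_{n+1}=\theta_n+\alpha_nG(x_n,\tau_n),\qquad \omega_{n+1}=\omega_n+\kappa\beta_n\nabla_\omega\ell(x_n,\tau_n).$$
Here $\kappa\in\{-1,1\}$ is fixed. Both step sequences are deterministic, positive, nonincreasing, square summable and not summable.

The update printed in [GP] has $\kappa=1$, whereas minimizing the loss calls for $\kappa=-1$. The steps chosen there have orders $n^{-2/3}$ for the actor and $n^{-1}$ for the critic, whereas the argument treats the critic as the faster component. We allow both signs and both orderings.

Write $\mathbb E_\theta$ for expectation over a rollout of $\pi_\theta$ started from $\mu_\theta$, and set
$$g(x)=\mathbb E_\theta G(x,\tau),\qquad L(x)=\mathbb E_\theta\ell(x,\tau).$$
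The updates contain no projection, so the compactness hypothesis refers to the event
$$\mathcal E=\{x_n\in\Theta\times\Omega\text{ for all }n\}.$$

## 4. Convergence analysis

We first define the tolerance. Under $\mathbb E_\theta$, let $(S,A,S')$ be one transition, with reward $r$ and score $\psi$. Let $\chi$ be the indicator that $A$ is good at $S$. The average reward and the rate of good moves are
$$\eta(\theta)=\mathbb E_\theta r\le0,\qquad p(\theta)=\mathbb E_\theta\chi>0.$$
The relative value function $h=h_\theta$ is determined up to a constant by
$$\mathbb E_\theta[Z\mid S]=0,\qquad\text{where } Z=r-\eta+h(S')-h(S).\tag{2}$$
Write $\|\cdot\|_2$ for the $L^2$ norm under $\mathbb E_\theta$, $\operatorname{sd}f$ for the standard deviation of $f(S)$, and $\operatorname{osc}f=\max f-\min f$. Define the actor and critic errors
$$\varepsilon_a(w)=\big\|\chi-\mathbb E_\theta[\chi\mid S]-\langle w,\psi\rangle\big\|_2,\qquad
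\varepsilon_c=\operatorname{sd}(V_x-h)+(1-\gamma)K\operatorname{sd}h,$$
and put
$$\varepsilon(x)=\frac1p\,\inf_w\Big\{\|Z\|_2\,\varepsilon_a(w)+|w|\,\|\psi\|_2\,\varepsilon_c\Big\}.$$

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold, and let $\Lambda$ be the set of limit points of $(x_n)$. Almost surely on $\mathcal E$, the following statements hold.*

*(a) The policies are asymptotically approximately optimal:*
$$\limsup_n|\eta(\theta_n)|\le\sup_\Lambda\varepsilon,$$
$$\limsup_n\,(1-\gamma)\big(J^*-J(\theta_n)\big)\le\sup_\Lambda\varepsilon+(1-\gamma)\sup_\Lambda\operatorname{osc}h_\theta .$$

*(b) For every function $F$ that is $C^1$ near $\Theta$, each limit value of $F(\theta_n)$ equals $F(\theta)$ for some $x=(\theta,\omega)\in\Lambda$ with $\langle\nabla F(\theta),g(x)\rangle\le0$.*

*(c) If $\alpha_n/\beta_n\to0$, or if $\theta_n$ converges, then $\omega$ minimizes $L(\theta,\cdot)$ for every $(\theta,\omega)\in\Lambda$.*

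Replacing $\Lambda$ by $\Theta\times\Omega$ makes the bounds in (a) deterministic. By (1), the first bound also controls the rate $1-p$ of bad moves.

**Proof intuition.** The weighted sampling errors form a convergent series. Adding its tail to the iterates changes them by $o(1)$ and removes the noise. A function of the corrected iterates can then cross a level downward infinitely often only if its drift is nonpositive somewhere on that level. This gives (b) for the actor and (c) for the critic. Part (a) follows from (b) with $F=\eta$.

**Corollary 4.1.** *Suppose also that $\alpha_n/\beta_n\to0$. Let $F$ be $C^1$ near $\Theta$, with a unique maximizer $\theta^*$ on $\Theta$. Assume that $\langle\nabla F(\theta),g(\theta,\omega)\rangle>0$ whenever $\theta\in\Theta\setminus\{\theta^*\}$ and $\omega\in\Omega$ minimizes $L(\theta,\cdot)$. Then $\theta_n\to\theta^*$ almost surely on $\mathcal E$. If $L(\theta^*,\cdot)$ has a unique minimizer, then $\omega_n$ converges to it.*

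*Proof.* By (b) and (c), the only limit value of $F(\theta_n)$ is $F(\theta^*)$. Hence the only limit point of $\theta_n$ is $\theta^*$. The last claim follows from (c). ∎

The final lemma of [GP, Appendix I] treats $g$ as $\nabla J$ when the critic is optimal. It then passes from the critical set of $J$ to a single globally attracting equilibrium. Granting these two premises, Corollary 4.1 with $F=J$ gives the full conclusion sought there: both parameters converge, and the limiting actor maximizes $J$ on $\Theta$. The next section shows that this conclusion does not follow from the stated hypotheses.

## 5. Counterexamples

**(1) The exact optimum is never approached.** Compactness and positivity give $\pi_\theta(0|s)\ge c>0$ on $\Theta\times\mathcal S$. Hence $J^*-J(\theta)\ge cd/(1-\gamma)$ throughout $\Theta$.

For the other two examples, take $M=(1\ \ 1)$ and $s_0=e_1$, so that $\mathcal S=\{e_1,e_2\}$. The moves are the multiples of $(-1,1)$ with coefficient $-1$, $0$ or $1$. At each state there is one good move, one infeasible move with reward $-1$, and the zero move with reward $-2$. The coefficient is drawn from $N(m,\sigma^2)$ and rounded to the nearest allowed value.

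**(2) The best policy in $\Theta$ need not be approached.** Let $\theta=(y,b,b')\in\mathbb R^2\times\mathbb R\times\mathbb R$, and set
$$\phi_\theta(s)=\tanh\langle y,s\rangle,\qquad m=b\,\phi_\theta(s),\qquad\log\sigma=b'\phi_\theta(s).$$
At $\theta_0=0$ all scores and features vanish. Neither parameter ever moves, for any sign and any steps. The zero move has probability greater than $1/3$, and the other two moves are equally likely, so $(1-\gamma)J(0)<-1$. Yet $J\to0$ when $y=(1,-1)$, $b'=0$ and $b\to\infty$. A large ball $\Theta$ around $\theta_0$ therefore contains nearly optimal policies.

**(3) The policies need not converge.** Let $K=1$. For $\theta\in\mathbb R^2\setminus\{0\}$, put
$$(u,v)=\frac{\theta}{10|\theta|},\qquad\phi_\theta(s)=s+(u,v),$$
and use the following probabilities.

| State | Good move | Zero move | Infeasible move |
|---|---|---|---|
| $e_1$ | $\frac12+u$ | $\frac14+u+v+uv$ | $\frac14-2u-v-uv$ |
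| $e_2$ | $\frac12-u$ | $\frac14-u-v+uv$ | $\frac14+2u+v-uv$ |

**Proposition 5.1.** *This is a positive rounded Gaussian policy whose mean and variance are smooth functions of $\phi_\theta(s)$. The critic can represent every function on $\mathcal S$. For $\kappa=-1$, any $\gamma\in(0,1)$, any admissible steps and any $x_0$ with $\theta_0\ne0$, almost surely the iterates stay in a compact subset of $\{\theta\ne0\}$ and $\pi_{\theta_n}$ does not converge.*

*If the critic is projected onto the ball $|\omega|\le1/20$, the same holds for either sign, and the compact set is deterministic.*

This network has a normalized bias and a fixed output layer. It satisfies the properties of the networks on which the argument of [GP] relies, namely Claims 3.1 and G.1 there. Since no limiting policy exists, no interpretation of "approximate" restores the original statement under those hypotheses.

## Appendix A. Convergence: proof of Theorem 4.1

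Let $Q$ be $P_\theta$ or $P_\theta^K$. For any probability row vector $\nu$, the matrix $I-Q+\mathbf 1\nu$ is invertible. Indeed, if it annihilates $z$, multiplication by $\mu_\theta$ gives $\nu z=0$. Then $Qz=z$, so $z$ is constant and hence zero.

For fixed $\nu$, we have $\mu_\theta=\nu(I-Q+\mathbf 1\nu)^{-1}$, so $\mu_\theta$ is $C^2$ in $\theta$. Taking $\nu=\mu_\theta$ instead, we see that
$$U=(I-Q+\mathbf 1\mu_\theta)^{-1}f\quad\text{solves}\quad U-QU=f-\mu_\theta f.\tag{3}$$
In particular, (2) has a solution $h_\theta$, and both $h_\theta$ and $\eta$ are $C^2$ in $\theta$.

**Lemma A.1 (Summable noise).** *Let $H(x,\tau)$ be Lipschitz in $x\in\Theta\times\Omega$, let $\bar H(x)=\mathbb E_\theta H(x,\tau)$, and let $(a_n)$ be either step sequence. Then $\sum_na_n\big(H(x_n,\tau_n)-\bar H(x_n)\big)$ converges almost surely on $\mathcal E$.*

*Proof.* Apply (3) with $Q=P_\theta^K$, taking $f(s)$ to be the mean of $H(x,\tau)$ over rollouts from $s$. The solution $U_x$ is bounded and Lipschitz in $x$. Let $X_n$ be the first state of $\tau_n$. By (3),
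$$N_n=H(x_n,\tau_n)-\bar H(x_n)+U_{x_n}(X_{n+1})-U_{x_n}(X_n)$$
has mean zero given the earlier rollouts. Stopped when $x_n$ first leaves $\Theta\times\Omega$, the series $\sum a_nN_n$ is an $L^2$-bounded martingale. It therefore converges almost surely on $\mathcal E$.

On $\mathcal E$ we have $|x_{n+1}-x_n|=O(\alpha_n+\beta_n)$. With $b_n=U_{x_n}(X_n)$, this gives
$$H(x_n,\tau_n)-\bar H(x_n)=N_n+(b_n-b_{n+1})+O(\alpha_n+\beta_n).$$
The series $\sum a_n(b_n-b_{n+1})$ converges by Dirichlet's test, and $\sum a_n(\alpha_n+\beta_n)<\infty$. ∎

**Lemma A.2 (Level crossings).** *Let $(x_n)$ lie in a compact set, with limit set $\Lambda$, and let $f,D$ be continuous real functions on that set. Let $a_n>0$ satisfy $a_n\to0$ and $\sum a_n=\infty$. Suppose that*
$$y_n=f(x_n)+o(1),\qquad y_{n+1}-y_n=a_n\big(D(x_n)+o(1)\big).$$
*For every limit value $c$ of $f(x_n)$, there are $x,x'\in\Lambda$ with $f(x)=f(x')=c$ and $D(x)\le0\le D(x')$.*

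*Proof.* By changing the signs of $f$, $D$ and $y_n$, it suffices to find $x$. If $y_n$ converges, then $\liminf D(x_n)\le0$ because $\sum a_n=\infty$. Take a limit point realizing this lower limit.

Otherwise, first let $\liminf y_n<c<\limsup y_n$. Infinitely many $n$ satisfy $y_{n+1}<c\le y_n$. Along these indices, $f(x_n)\to c$ and $D(x_n)\le o(1)$, so any limit point along them will do. The two endpoint values of $c$ follow because $\Lambda\cap\{D\le0\}$ is compact. ∎

**Proof of Theorem 4.1.** Fix an outcome in $\mathcal E$ for which the series of Lemma A.1 converge for $(G,\alpha_n)$ and $(\nabla_\omega\ell,\beta_n)$. The rest of the proof is deterministic. Set
$$\tilde\theta_n=\theta_n+\sum_{k\ge n}\alpha_k\big(G(x_k,\tau_k)-g(x_k)\big),$$
$$\tilde\omega_n=\omega_n+\kappa\sum_{k\ge n}\beta_k\big(\nabla_\omega\ell(x_k,\tau_k)-\nabla_\omega L(x_k)\big).$$
These sequences differ from $\theta_n$ and $\omega_n$ by $o(1)$, and
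$$\tilde\theta_{n+1}=\tilde\theta_n+\alpha_ng(x_n),\qquad\tilde\omega_{n+1}=\tilde\omega_n+\kappa\beta_n\nabla_\omega L(x_n).\tag{4}$$

*Part (b).* By (4) and the mean value theorem, Lemma A.2 applies to $y_n=F(\tilde\theta_n)$, with $a_n=\alpha_n$, $f=F$ and $D=\langle\nabla F,g\rangle$.

*Part (c).* Choose a closed ball $B$ with $\Omega$ in its interior, and let
$$f(\theta,\omega)=L(\theta,\omega)-\min_BL(\theta,\cdot).$$
This function is Lipschitz on $\Theta\times B$. Put $\vartheta_n=\theta_n$ if $\alpha_n/\beta_n\to0$, and $\vartheta_n=\lim_k\theta_k$ otherwise. In both cases $\vartheta_n-\theta_n\to0$ and $\vartheta_{n+1}-\vartheta_n=o(\beta_n)$.

By (4), Lemma A.2 applies to $y_n=f(\vartheta_n,\tilde\omega_n)$, with $a_n=\beta_n$ and $D=\kappa|\nabla_\omega L|^2$. Every limit value of $f(x_n)$ is therefore attained at a point where $\nabla_\omega L=0$. Since $L$ is convex in $\omega$, that value is zero. Thus $f=0$ on $\Lambda$. This proves (c), because a minimizer of a convex function in the interior of $B$ is a global minimizer.

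*Part (a).* Apply (b) to $F=\eta$ and its lowest limit value. We obtain $x=(\theta,\omega)\in\Lambda$ with $|\eta(\theta)|=\limsup|\eta(\theta_n)|$ and $|\nabla\eta|^2\le\langle\nabla\eta,\nabla\eta-g\rangle$. At this point,
$$|\nabla\eta|\le|g-\nabla\eta|.\tag{5}$$

We first bound the right side. Differentiate (2) in $\theta$ at each state and average over $\mu_\theta$. The terms containing $\nabla h$ cancel by stationarity, leaving
$$\nabla\eta=\mathbb E_\theta[\psi Z].\tag{6}$$
Put $e=V_x-h$, and let $Z_j$ be the value of $Z$ at step $j$ of a stationary rollout. Then
$$\delta_j=Z_j+\eta-(1-\gamma)h(S_{j+1})+\gamma e(S_{j+1})-e(S_j).$$
Substitute this into $\mathbb E_\theta\big[\psi_k\sum_{j=k}^{K-1}(\gamma\lambda)^{j-k}\delta_j\big]$. Since $\mathbb E_\theta[\psi_k\mid S_k]=0$, Cauchy–Schwarz gives $|\mathbb E_\theta[\psi_kq(S_j)]|\le\|\psi\|_2\operatorname{sd}q$ for every function $q$ on $\mathcal S$. There are three contributions.

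- By (2) and (6), the terms $Z_j+\eta$ contribute exactly $\nabla\eta$.
- The terms in $h$ contribute at most $\|\psi\|_2(1-\gamma)K\operatorname{sd}h$ in norm.
- With $N=K-k$, the terms in $e$ sum to
$$-e(S_k)+\sum_{i=1}^{N-1}\gamma^i(1-\lambda)\lambda^{i-1}e(S_{k+i})+\gamma^N\lambda^{N-1}e(S_K).$$
The first term contributes zero. The remaining coefficients are nonnegative with sum at most one, so they contribute at most $\|\psi\|_2\operatorname{sd}e$ in norm.

Averaging over $k$ and using (5), we get
$$|\nabla\eta|\le\|\psi\|_2\,\varepsilon_c.\tag{7}$$

We now use the structure of the fiber. By (1), $Z=r-\eta$ on bad moves and $r=0$ on good moves. Hence $\mathbb E_\theta[(1-\chi)Z]=\eta-(1-p)\eta=p\eta$. Since $\mathbb E_\theta Z=0$,
$$p\,|\eta|=\mathbb E_\theta[\chi Z].\tag{8}$$
For every $w$, equations (2) and (6)–(8) give
$$p\,|\eta|=\mathbb E_\theta\big[(\chi-\mathbb E_\theta[\chi\mid S]-\langle w,\psi\rangle)Z\big]+\langle w,\nabla\eta\rangle
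\le\|Z\|_2\,\varepsilon_a(w)+|w|\,\|\psi\|_2\,\varepsilon_c.$$
Thus $|\eta(\theta)|\le\varepsilon(x)$, which proves the first bound.

Finally, take any $\theta\in\Theta$ and run the chain from $s_0$. Sum the identity $r(S_t,A_t)=Z_t+\eta+h(S_t)-h(S_{t+1})$ with weights $\gamma^t$ and take expectations. By (2),
$$J(\theta)=\frac{\eta(\theta)}{1-\gamma}+h(s_0)-(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,h(S_{t+1})\ge\frac{\eta(\theta)}{1-\gamma}-\operatorname{osc}h_\theta.$$
Since $J^*=0$ and $\operatorname{osc}h_\theta$ is continuous, the second bound follows from the first. ∎

## Appendix B. Failure of convergence: proof of Proposition 5.1

*The policy.* All entries of the table are positive, since $|2u+v|\le\sqrt5/10$, $|u+v|\le\sqrt2/10$ and $|uv|\le1/200$. Let $\Phi$ be the standard normal distribution function. Positive probabilities $(q_{-1},q_0,q_1)$ determine a rounded Gaussian smoothly, through
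$$\frac{-1/2-m}{\sigma}=\Phi^{-1}(q_{-1}),\qquad\frac{1/2-m}{\sigma}=\Phi^{-1}(q_{-1}+q_0).$$
The two feature vectors lie on disjoint circles, so $\phi_\theta(s)$ determines $s$, $u$ and $v$, and hence $m$ and $\sigma$, smoothly. The two vectors have determinant $1+u+v>0$, so $V_x$ can be any function on $\mathcal S$.

*Boundedness.* For $\kappa=-1$, the critic's increment is $-\beta_n(\langle\xi,\omega_n\rangle-r)\xi$, where $\xi=\phi_{\theta_n}(S)-\gamma\phi_{\theta_n}(S')$. Given the past, $\xi$ takes two linearly independent values, each with probability at least $2/5$. These values depend only on $S$ and the direction of $\theta_n$. By compactness of the circle, the conditional mean of $\xi\xi^{\mathsf T}$ is uniformly positive definite. Hence there is $R$ such that the mean increment has nonpositive inner product with $\omega_n$ whenever $|\omega_n|\ge R$.

Let $Y(\omega)=1+(|\omega|-R)_+^2$. Its gradient is $2$-Lipschitz, is a nonnegative multiple of $\omega$, and vanishes for $|\omega|\le R$. Taylor's inequality gives
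$$\mathbb E[Y(\omega_{n+1})\mid\text{past}]\le(1+C\beta_n^2)\,Y(\omega_n).$$
Thus $Y(\omega_n)/\prod_{k<n}(1+C\beta_k^2)$ is a positive supermartingale, and $\omega_n$ is almost surely bounded.

The policy is invariant under positive scaling of $\theta$. As in weight normalization [SK], this makes $G$ orthogonal to $\theta$. It also gives $|G|\le C(1+|\omega|)/|\theta|$. Therefore
$$|\theta_{n+1}|^2=|\theta_n|^2+\alpha_n^2|G(x_n,\tau_n)|^2,$$
and $|\theta_n|$ increases to a finite limit. Almost surely, the iterates lie in one of the compact sets $\{|\theta_0|\le|\theta|\le N\}\times\{|\omega|\le N\}$, $N\in\mathbb N$. Theorem 4.1 applies to each of these.

*The mean step rotates.* Both rows of $P_\theta$ equal $(\mu_1,\mu_2)=(\frac12-u,\frac12+u)$. The expected penalties $c(s)=-\mathbb E_\theta[r\mid S=s]$ are
$$c(e_1)=\tfrac34+uv+v,\qquad c(e_2)=\tfrac34+uv-v.$$
With $\Delta=V_x(e_2)-V_x(e_1)$, we obtain
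$$g=-\mu_1\nabla c(e_1)-\mu_2\nabla c(e_2)+\gamma\Delta\nabla u=u\nabla v-v\nabla u+\gamma\Delta\nabla u.$$
Let $\theta^\perp$ be $\theta$ rotated counterclockwise through a right angle. Then $\langle\theta^\perp,\nabla u\rangle=-v$ and $\langle\theta^\perp,\nabla v\rangle=u$, so
$$\langle\theta^\perp,g\rangle=\tfrac1{100}-\gamma\Delta v.\tag{9}$$

Under $\mathbb E_\theta$, the states $S$ and $S'$ are independent, and $r=0$ unless $S'=S$. Writing $\bar V=\mathbb E_\theta V_x(S)$ and expanding the square gives
$$2L=\mathbb E_\theta r^2-2(1-\gamma)\eta\bar V+(1-\gamma)^2\bar V^2+\mu_1\mu_2\big[(1+\gamma^2)\Delta^2-4(1-\gamma)v\Delta\big].$$
As $\omega$ varies, $(\bar V,\Delta)$ ranges over $\mathbb R^2$. The minimizing critic therefore has $\Delta=2(1-\gamma)v/(1+\gamma^2)$. For this critic, $\gamma\Delta v\le v^2/2\le1/200$, so the quantity in (9) is at least $1/200$.

*There is no limit.* Suppose that $\pi_{\theta_n}$ converges. The first row of the table determines $(u,v)$ continuously, and $|\theta_n|$ converges. Hence $\theta_n$ tends to some $\theta_\infty\ne0$. By Theorem 4.1(c), the critic is minimizing at every limit point, so $\langle\theta_\infty^\perp,g\rangle\ge1/200$ on $\Lambda$. This contradicts Theorem 4.1(b) for $F(\theta)=\langle\theta_\infty^\perp,\theta\rangle$.

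*The projected critic.* If $|\omega_n|\le1/20$ for all $n$, the bound on $|\theta_n|$ is deterministic. Moreover, $|\Delta|=|\langle\omega,e_2-e_1\rangle|\le\sqrt2/20$, so (9) is positive for every admissible $\omega$. The proof of Theorem 4.1(b) requires of the critic only that it is determined by the past, stays in $\Omega$ and moves by $O(\beta_n)$. Projection preserves these properties, so the same contradiction holds for either sign. ∎
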